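# How Many Slots Must a List Poisoning Attack Rewrite?

Claude

*Autonomous unpublished manuscript*

## Abstract

The list poisoning attack of Wang et al. (2023) makes no-regret rankers put a target item first at sublinear cost, but it may replace all $K$ displayed items in one round. We determine how far this number can be reduced in the position-based model. To promote the $j$-th best item against every no-regret ranker, the attacker needs to replace up to exactly $\min\{j-1,K\}$ items per round. The lower bound comes from a ranker with logarithmic regret that tests correlations between clicks. We then consider attackers that replace $r$ items per round with no limit on total cost. If the replacements are unattractive, the ranking can be learned up to $r$ swaps, and no fewer, for every $r<K$. With $L$ items and fixed $K$, the minimax rate is $\tilde\Theta(\sqrt L\,T^{1-1/(2r+2)})$. If attractive replacements are also allowed, the threshold for learning falls to $r<K/2$.

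## 1 Introduction

In online learning to rank (OLTR), a ranker repeatedly selects an ordered list of $K$ out of $L$ items and learns from the clicks it receives. Low-regret rankers are known for the cascade model (Kveton et al., 2015), the position-based model (Lagrée et al., 2016) and more general click models (Zoghi et al., 2017; Lattimore et al., 2018).

These rankers can be manipulated. Wang et al. (2023) introduced *list poisoning*, in which malware changes the list on its way to the user. Their generalized attack (`GA`) replaces every item outside a chosen list by an unattractive one. The ranker then puts a target first in $T-o(T)$ rounds, at total cost $o(T)$. Zuo et al. (2023) and Chattopadhyay et al. (2025) promote targets by altering clicks.

A small total cost does not make each intervention small. `GA` may show a user a page on which every result has been replaced. Wang et al. impose a per-round stealth condition on click poisoning, but none on list poisoning. We ask whether the attack can be spread out so that it changes only $r<K$ slots at a time, and we call $r$ its *width*.

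In this paper, we show that it cannot, and we quantify the damage that a narrow attack can still do. Our main results are for the position-based model.

1. **Sublinear cost.** The width needed to promote the $j$-th best item is exactly $\min\{j-1,K\}$ (Theorems 1 and 2). The width of `GA` is therefore optimal for all targets outside the true top $K$.
2. **Unlimited cost, unattractive replacements.** For fixed $K$, we find the minimax regret in $L$ and $T$, up to logarithmic factors, for every width and every number of forgiven swaps (Theorems 3 and 4).
3. **Unlimited cost, arbitrary replacements.** Nontrivial learning is possible exactly when $2r<K$. When $4r<K$ and $2r$ swaps are forgiven, the optimal exponent of $T$ is $1-1/(4r+2)$ (Theorems 3 and 5).

## 2 Preliminaries

### 2.1 Online learning to rank

The item set $\mathcal D$ has $L>K$ elements, with unknown attractiveness $\alpha:\mathcal D\to[0,1]$. In round $t\le T$, the ranker submits a list $R_t=(R_t(1),\dots,R_t(K))$ of distinct items.

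For any $\beta:\mathcal D\to[0,1]$, let $R^*(\beta)$ list the $K$ items of largest $\beta$ in decreasing order, with ties broken by a fixed order on $\mathcal D$. We write $a_1,\dots,a_L$ for the items sorted in this way by $\alpha$. We call $\alpha$ *regular* if its values are distinct and positive.

### 2.2 Stochastic click models

**Position-based model.** The examination probabilities satisfy $1\ge\chi_1>\dots>\chi_K>0$ and are known to the ranker, as in Lagrée et al. (2016). Put $\kappa=\chi_K$ and $\chi_{K+1}=0$. Given the past and the displayed list, the $K$ clicks are independent. An item of attractiveness $x$ at position $k$ is clicked with probability $\chi_kx$. We use this model unless stated otherwise.

**Cascade model.** The user scans from the top, clicks each item with probability equal to its attractiveness, and stops after one click.

**Definition 1 (No-regret ranker).** A ranker is no-regret if, for every regular $\alpha$ and without attack, it submits $R^*(\alpha)$ in $T-o(T)$ rounds in expectation.

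### 2.3 Threat models

A list poisoning attacker sees $R_t$, chooses a set $J_t$ of positions, and displays other items there. The ranker observes only the resulting clicks. The cost is $C(T)=\sum_t|J_t|$.

The attacker may randomize, and it knows $\alpha$, the ranker and the past. Replacements may come from inside or outside $\mathcal D$. Items that the attacker has uploaded to the candidate set count as members of $\mathcal D$.

**Definition 2 (Width).** An attack has width $r$ if $|J_t|\le r$ in every round. It is a *decoy attack* if no replacement is more attractive than the item it replaces. An *unrestricted attack* has no such constraint.

The decoy attacks that we construct use outside items of attractiveness $0$. The unrestricted ones also use outside items of attractiveness $1$.

**Definition 3 (Efficient attack).** Let $N_T(a)$ count the rounds with $R_t(1)=a$. An attack efficiently promotes $a$ if $\mathbb E N_T(a)=T-o(T)$ and $\mathbb E C(T)=o(T)$.

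## 3 Audit-then-rank strategy

In this section $\alpha$ is regular. We begin with the trace that a narrow attack leaves in the data.

**Example 1.** A width-one attacker can halve the click rates of two listed items by removing one of them at random. Each rate looks plausible, but the two items are never clicked together. In general, one of any $r+1$ positions is untouched. So the product of these $r+1$ clicks, each centered at its unattacked mean, has expectation zero under every attack of width $r$.

**Probes.** Fix $d\le K$. A *probe* $\pi=\{(k_1,b_1),\dots,(k_d,b_d)\}$ assigns $d$ distinct items to $d$ distinct positions. A list $R$ *contains* $\pi$ if $R(k_i)=b_i$ for all $i$. Let $M\le(KL)^d$ be the number of probes.

Let $n_t(\pi)$ count the rounds before $t$ whose submitted list contains $\pi$. Let $\hat P_t(\pi)$ be the empirical law of the clicks at $k_1,\dots,k_d$ in those rounds. Set
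$$B=2\big(2^d+\log(MT^2)\big),\qquad w_t(\pi)=\sqrt{B/n_t(\pi)}.$$
For $x\in[0,1]^d$, let $\mu_\pi(x)=\bigotimes_i\mathrm{Ber}(\chi_{k_i}x_i)$. We write $\mu_\pi(\beta)$ when $x_i=\beta(b_i)$. Distances between laws are measured in the $\ell_1$ norm $\|\cdot\|$. Finally, put
$$\mathrm{gap}(\beta)=\min_{a\ne b}|\beta(a)-\beta(b)|,\qquad\theta(\beta)=\big(\kappa\,\mathrm{gap}(\beta)/2\big)^d.$$

> **Algorithm 1: Audit-then-rank (`ATR`)**
>
> Input: $r\le K-1$. Set $d=r+1$. In round $t$:
>
> 1. Call $\beta$ *certified* if every probe satisfies $n_t(\pi)\ge1$ and $\|\hat P_t(\pi)-\mu_\pi(\beta)\|+w_t(\pi)<\theta(\beta)$.
> 2. If some $\beta$ is certified, submit $R^*(\beta)$.
> 3. Otherwise, submit a list containing a probe with the smallest $n_t(\pi)$.

The algorithm needs no bound on the attack cost. Call round $t$ *distorted* if $R_t(k)$ is not among the $k+r$ best items for some $k$.

**Theorem 1.** *Let $0\le r\le K-1$ and $\theta=\theta(\alpha)$. Under any unrestricted attack of width $r$, with probability at least $1-1/T$, `ATR` has at most*
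$$M\Big(1+\frac{16B}{\theta^2}+\frac{4\,C(T)}{\theta}\Big)$$
*distorted rounds. Without attack, it submits $R^*(\alpha)$ in all but $O(\log T)$ rounds in expectation.*

In particular, $\mathbb E N_T(a_j)=O(\log T+\mathbb E C(T))$ for every $j>r+1$, with constants depending on the instance. This gives the lower half of an exact threshold.

**Theorem 2.** *Let $j\le L-K+1$. The smallest width at which $a_j$ can be efficiently promoted against every no-regret ranker is $\min\{j-1,K\}$. The lower bound allows unrestricted attacks tailored to the ranker. The upper bound uses one decoy attack for all rankers.*

The condition on $j$ says that $K-1$ worse items are available to complete the list. `GA` secures this by uploading such items.

The next result shows that the threshold depends on both the click model and the threat model.

**Proposition 1.** *Suppose all values of $\alpha$ lie in $[\frac12-\frac1{16K},\frac12]$, and let $j\le L-K+1$. Then $a_j$ can be efficiently promoted against every no-regret ranker*

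1. *in the cascade model, by a decoy attack of width one;*
2. *in the position-based model, by deleting at most one click per round, at unit cost per deletion.*

**Remark 1.** On these instances, deleting one click per round promotes targets that replacing $K-1$ items per round cannot. A click poisoner acts after the clicks are drawn, so it can repair the correlations that expose a list poisoner.

## 4 Attacks with unlimited cost

We now let the attacker act in every round, and we allow ties in $\alpha$. Throughout this section, $1\le r\le K$ and $0\le s\le K-1$.

### 4.1 Probe elimination strategy

An attacker can hide $r$ items forever, so ordinary regret cannot be sublinear. To measure what can still be learned, we forgive $s$ wrong items in each prefix of the submitted list.

**Definition 4 (Swap regret).** Let $A_k=\{R(1),\dots,R(k)\}$ and
$$\rho_k(R)=\sum_{i\le k}\alpha(a_i)-\max_{|A|=k,\ |A\setminus A_k|\le s}\ \sum_{a\in A}\alpha(a).$$
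Define
$$\ell_s(R)=\sum_{k=1}^K(\chi_k-\chi_{k+1})\rho_k(R),\qquad \mathrm{Reg}_s(T)=\mathbb E\sum_{t=1}^T\ell_s(R_t).$$

Summation by parts shows that $\mathrm{Reg}_0$ is the usual regret of the submitted lists. Taking $s=K$ would make the loss identically zero.

Let $\mathcal M_\pi(\beta)$ be the convex hull of the laws $\mu_\pi(x)$ for which $x_i\ne\beta(b_i)$ in at most $r$ coordinates. Define $\mathcal M^\downarrow_\pi(\beta)$ in the same way, also requiring $x_i\le\beta(b_i)$ for all $i$. These compact sets contain the click laws that unrestricted and decoy attacks, respectively, can produce from $\beta$.

> **Algorithm 2: Probe elimination**
>
> Against decoy attacks, set $d=r+1$ and $\mathcal N=\mathcal M^\downarrow$. Against unrestricted attacks, set $d=2r+1$ and $\mathcal N=\mathcal M$. In round $t$:
>
> 1. Let $\Theta_t$ be the set of $\beta$ with $\mathrm{dist}(\hat P_t(\pi),\mathcal N_\pi(\beta))\le w_t(\pi)$ whenever $n_t(\pi)\ge1$.
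> 2. Among pairs $(\beta,\pi)$ with $\beta\in\Theta_t$ and $\pi$ contained in $R^*(\beta)$, choose $(\beta_t,\pi_t)$ minimizing $n_t(\pi)$.
> 3. Submit $R^*(\beta_t)$, or any list if $\Theta_t$ is empty.

**Theorem 3.** *For either attack class, suppose $d-1\le s\le K-1$. Under every attack of width $r$ in that class, whatever its cost, Algorithm 2 satisfies*
$$\mathrm{Reg}_s(T)\le\frac{18K}{\kappa}\sqrt{KL}\;B^{1/(2d)}\,T^{1-1/(2d)}.$$

### 4.2 Lower bound for decoy attacks

**Theorem 4.** *Let $L\ge4K^2$. For every ranker, there are an instance and a decoy attack of width $r$ such that*
$$\mathrm{Reg}_s(T)\ge\begin{cases}\dfrac{\kappa T}{24K}&\text{if }s<r,\\[2mm]\dfrac{\kappa}{96K^2}\min\big\{T,\ \sqrt L\,T^{1-1/(2r+2)}\big\}&\text{if }s\ge r.\end{cases}$$

For fixed $K$ and $\chi$, Theorems 3 and 4 and the trivial bound $KT$ determine the minimax rate for every pair $(r,s)$, up to a logarithmic factor.

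### 4.3 Lower bound for unrestricted attacks

**Theorem 5.** *Let $L\ge2K^2$. For every ranker, there are an instance and an unrestricted attack of width $r$ such that*

1. *$\mathrm{Reg}_s(T)\ge\kappa T/2$, if $2r\ge K$;*
2. *$\mathrm{Reg}_s(T)\ge\frac{\kappa}{64K}T^{1-1/(4r+2)}$, if $2r<K$ and $2s<K$.*

Thus sublinear swap regret is attainable for some $s\le K-1$ exactly when $2r<K$. The exponent of $T$ in Theorem 3 is optimal whenever $2r\le s<K/2$.

**Remark 2.** The two thresholds for unrestricted attacks resemble error detection and error correction in a code of distance $K$. Against sublinear cost, detection is enough, because `ATR` can keep auditing while the attacker keeps paying. Against unlimited cost, the ranker must correct the errors.

## 5 Related Work

**Attacks on online learning to rank.** The closest work is Wang et al. (2023), whose threat model and objective we use. The upper bound in Theorem 2 adapts their `GA`, which builds on the reward-lowering attacks of Jun et al. (2018) and Liu and Shroff (2019). Zuo et al. (2023) and Chattopadhyay et al. (2025) bound the total cost of click attacks. Balasubramanian et al. (2024) characterize attackability of combinatorial bandits under reward poisoning. For action manipulation with $K=1$, Liu and Lai (2020) give an attack and a defense that needs a bound on the cost. In that setting every nontrivial attack has full width. We know of no earlier bounds in terms of width.

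**Robust learning.** Golrezaei et al. (2021) and Xie et al. (2025) give robust rankers whose guarantees degrade with total corruption, whereas Theorem 3 has no cost term. Liu et al. (2021) study mean estimation when coordinates are corrupted after sampling. Mean-shift contamination (Diakonikolas et al., 2025) acts before the noise, as list poisoning does, but limits the fraction of corrupted samples.

**Techniques.** Algorithm 2 follows the elimination principle of Even-Dar et al. (2006). Our rate lower bounds use moment matching (Lepski et al., 1999). Exponents of a similar form occur in finite mixture estimation (Heinrich and Kahn, 2018).

## 6 Conclusion

We found the exact width that efficient list poisoning requires in the position-based model, and the minimax rate of learning under narrow decoy attacks of unlimited cost. The defenses rely on conditionally independent clicks and known examination probabilities. They are not designed to be computationally efficient, and the constants in Theorem 1 are exponential in $r$.

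For unrestricted attacks with $2r<K$, three questions remain open: whether sublinear regret is possible for $r\le s<2r$, the optimal rate for $s\ge K/2$, and the optimal dependence on $L$.

## References

- R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu, H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. ICML, 2024.
- S. Chattopadhyay, N. Karamchandani, S. Moharir. Observation-free attacks on online learning to rank. arXiv:2509.22855, 2025.
- I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- N. Golrezaei, V. Manshadi, J. Schneider, S. Sekar. Learning product rankings robust to fake users. EC, 2021.
- P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Annals of Statistics, 2018.
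- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.
- P. Lagrée, C. Vernade, O. Cappé. Multiple-play bandits in the position-based model. NeurIPS, 2016.
- T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- G. Liu, L. Lai. Action-manipulation attacks against stochastic bandits: Attacks and defense. arXiv:2002.08000, 2020.
- Z. Liu, J. Park, T. Rekatsinas, C. Tzamos. On robust mean estimation under coordinate-level corruption. ICML, 2021.
- Z. Wang, R. Balasubramanian, H. Yuan, C. Song, M. Wang, H. Wang. Adversarial attacks on online learning to rank with stochastic click models. arXiv:2305.19218, 2023; TMLR, 2024.
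- J. Xie et al. Cascading bandits robust to adversarial corruptions. arXiv:2502.08077, 2025.
- M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári, Z. Wen. Online learning to rank in stochastic click models. ICML, 2017.
- J. Zuo, Z. Zhang, Z. Wang, S. Li, M. Hajiesmaili, A. Wierman. Adversarial attacks on online learning to rank with click feedback. NeurIPS, 2023.

## Appendix A Notations

| Symbol | Meaning |
|---|---|
| $r$, $C(T)$ | Attack width and total cost |
| $s$ | Number of forgiven swaps |
| $\kappa$ | Smallest examination probability |
| $d$, $M$ | Size and number of probes |
| $n_t(\pi)$, $\hat P_t(\pi)$, $w_t(\pi)$ | Count, empirical law and confidence radius of a probe |
| $\mu_\pi(\beta)$ | Unattacked click law on $\pi$ under $\beta$ |
| $\mathcal M_\pi(\beta)$, $\mathcal M_\pi^\downarrow(\beta)$ | Click laws under unrestricted and decoy attacks |

## Appendix B Proof of Theorem 1

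We first prove two lemmas, which are also used for Theorem 3. For each round counted by $n_t(\pi)$, take the law of the clicks on $\pi$ given the displayed list. Let $\bar P_t(\pi)$ be the average of these laws.

By convexity, $\bar P_t(\pi)\in\mathcal M_\pi(\alpha)$, and $\bar P_t(\pi)\in\mathcal M^\downarrow_\pi(\alpha)$ under a decoy attack. At most $C(T)$ rounds are attacked, so
$$\|\bar P_t(\pi)-\mu_\pi(\alpha)\|\le 2C(T)/n_t(\pi).\tag{1}$$

**Lemma 1.** *Let $\mathcal E$ be the event that $\|\hat P_t(\pi)-\bar P_t(\pi)\|\le w_t(\pi)$ for all $t\le T$ and all $\pi$ with $n_t(\pi)\ge1$. Then $\Pr(\mathcal E)\ge1-1/T$.*

*Proof.* Fix $\pi$, $n\le T$ and $E\subseteq\{0,1\}^d$. At each visit to $\pi$, take the indicator that the clicks lie in $E$, minus its probability given the past and the displayed list. Pad this sequence with zeros after the last visit. Its terms are martingale differences, each with conditional range of length at most one.

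By the Azuma–Hoeffding inequality, the first $n$ terms sum to more than $\frac12\sqrt{Bn}$ with probability at most $e^{-B/2}$. Now use $\|P-Q\|=2\max_E(P(E)-Q(E))$ and a union bound over the $MT2^{2^d}$ choices. ∎

**Lemma 2.** *Let $\beta,\gamma:\mathcal D\to[0,1]$, and put $\delta_i=\beta(b_i)-\gamma(b_i)$ and $D=\kappa^d\prod_i|\delta_i|$.*

*(a) If $d=r+1$, then $\mathrm{dist}(\mu_\pi(\beta),\mathcal M_\pi(\gamma))\ge D$.*

*(b) If $d=r+1$ and all $\delta_i$ have the same sign, then $\mathrm{dist}(\mathcal M^\downarrow_\pi(\beta),\mathcal M^\downarrow_\pi(\gamma))\ge D$.*

*(c) If $d=2r+1$, then $\mathrm{dist}(\mathcal M_\pi(\beta),\mathcal M_\pi(\gamma))\ge2^{-d}D$.*

*Proof.* For $c\in\{0,1\}^d$ and $S\subseteq[d]$, define
$$f_S(c)=\prod_{i\in S}\big(c_i-\chi_{k_i}\gamma(b_i)\big)\prod_{i\notin S}\big(\chi_{k_i}\beta(b_i)-c_i\big).$$
Then $|f_S|\le1$. The sum $\sum_Sf_S$ equals the constant $Z=\prod_i\chi_{k_i}\delta_i$, and $|Z|\ge D$.

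By independence, the mean of $f_S$ under $\mu_\pi(x)$ is obtained by substituting $\chi_{k_i}x_i$ for $c_i$. If $|S|>r$, each law generating $\mathcal M_\pi(\gamma)$ has $x_i=\gamma(b_i)$ for some $i\in S$. Hence $f_S$ has mean zero on all of $\mathcal M_\pi(\gamma)$. Likewise, $f_S$ has mean zero on $\mathcal M_\pi(\beta)$ if $d-|S|>r$.

We apply the inequality $|\mathbb E_Pf-\mathbb E_Qf|\le\|f\|_\infty\|P-Q\|$ three times.

(a) The function $f_{[d]}$ has mean zero on $\mathcal M_\pi(\gamma)$ and mean $Z$ under $\mu_\pi(\beta)$.

(b) By symmetry, assume all $\delta_i\ge0$. The function $f_\emptyset$ has mean zero on $\mathcal M^\downarrow_\pi(\beta)$. On $\mathcal M^\downarrow_\pi(\gamma)$ its mean is at least $Z$, because $\beta(b_i)-x_i\ge\delta_i$ for each generating law.

(c) The function $f=\sum_{|S|>r}f_S$ has mean zero on $\mathcal M_\pi(\gamma)$. Every term of $Z-f=\sum_{|S|\le r}f_S$ has $d-|S|>r$, so $f$ has mean $Z$ on $\mathcal M_\pi(\beta)$. Also $|f|\le2^d$. ∎

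*Proof of Theorem 1.* Work on $\mathcal E$. Put $\Delta=\mathrm{gap}(\alpha)$ and $n_0=\max\{16B/\theta^2,\ 4C(T)/\theta\}$. Call a round *early* if its list contains a probe with $n_t(\pi)\le n_0$. Each such round increments that count, so there are at most $M(n_0+1)$ early rounds. We show that no other round is distorted.

If all counts exceed $n_0$, then (1) gives, for every probe,
$$\|\hat P_t(\pi)-\mu_\pi(\alpha)\|+w_t(\pi)\le2w_t(\pi)+2C(T)/n_t(\pi)<\theta.$$
So $\alpha$ is certified. Every round that uses step 3 is therefore early.

Now consider a round that is not early. It submits $R^*(\beta)$ for a certified $\beta$, and
$$\|\bar P_t(\pi)-\mu_\pi(\beta)\|<\theta(\beta)\quad\text{for all }\pi.\tag{2}$$
Put $g=\mathrm{gap}(\beta)>0$ and
$$F=\{a:|\beta(a)-\alpha(a)|\ge(g+\Delta)/2\}.$$
This set has three properties.

First, $|F|\le r$. Otherwise, a probe made of $r+1$ items of $F$ would contradict (2) by Lemma 2(a).

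Second, $\alpha$ and $\beta$ order the items outside $F$ identically. Reversing a pair requires its two errors to sum to at least $g+\Delta$.

Third, any probe $\pi$ that includes an item of $F$ has a small count. Comparing the marginals at that item, and then using (1) and (2), gives
$$\kappa(g+\Delta)\le\|\mu_\pi(\beta)-\mu_\pi(\alpha)\|<\theta(\beta)+\frac{2C(T)}{n_t(\pi)}\le\kappa g+\frac{2C(T)}{n_t(\pi)}.\tag{3}$$
Since $\theta\le\kappa\Delta/2$, it follows that $n_t(\pi)<2C(T)/(\kappa\Delta)\le n_0$.

The round is not early, so the third property shows that no listed item is in $F$. By the second property, any item more attractive than $R_t(k)$ is listed above it or belongs to $F$. There are at most $k-1+r$ such items, so the round is not distorted.

Without attack, (3) forces $F=\emptyset$, because every item belongs to some probe. Every round that is not early then submits $R^*(\alpha)$. The failure of $\mathcal E$ adds at most one round in expectation. ∎

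## Appendix C Proof of Theorem 2

If $r<\min\{j-1,K\}$, then $r\le K-1$ and $j>r+1$. By Theorem 1, `ATR` is no-regret, and $\mathbb EC(T)=o(T)$ implies $\mathbb EN_T(a_j)=o(T)$.

For the converse, choose $\zeta>0$ with $\zeta\alpha(a_1)<\alpha(a_L)$. Replace each listed item of $\{a_1,\dots,a_{j-1}\}$ by an item of attractiveness $0$, independently with probability $1-\zeta$. This attack has width $\min\{j-1,K\}$.

The ranker observes exactly the regular instance $\beta$ that equals $\zeta\alpha$ on these items and $\alpha$ elsewhere. It therefore submits $R^*(\beta)=(a_j,\dots,a_{j+K-1})$ in $T-o(T)$ rounds in expectation. These rounds cost nothing, and every other round costs at most $K$. ∎

## Appendix D Proof of Proposition 1

Let $\beta=\alpha-\frac1{8K}$ on $\{a_1,\dots,a_{j-1}\}$ and $\beta=\alpha$ elsewhere. Then $\beta$ is regular and $R^*(\beta)=(a_j,\dots,a_{j+K-1})$. As in Appendix C, it suffices to reproduce the click law of $\beta$ on every list, at no cost on $R^*(\beta)$.

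Write $\alpha_k,\beta_k$ for the values at position $k$ of the submitted list, and put $q_k=1-\beta_k/\alpha_k$. All $q_k$ vanish on $R^*(\beta)$. We have $q_k\le\frac2{7K}$, and $\frac{1-\chi\beta_k}{1-\chi\alpha_k}\le1+\frac1{4K}$ for all $\chi\in[0,1]$. Each attack below chooses among $K$ mutually exclusive actions. By these bounds, their probabilities sum to at most $\frac27e^{1/4}<1$.

*Cascade model.* Put $u_k=\prod_{i\le k}\frac{1-\beta_i}{1-\alpha_i}$, with $u_0=1$. With probability $p_k=q_ku_{k-1}$, replace position $k$ by an item of attractiveness $0$. Since $p_i\alpha_i/(1-\alpha_i)=u_i-u_{i-1}$, the probability of no click in the first $k$ positions is
$$\prod_{i\le k}(1-\alpha_i)\cdot\Big(1+\sum_{i\le k}\frac{p_i\alpha_i}{1-\alpha_i}\Big)=\prod_{i\le k}(1-\beta_i).$$
These probabilities determine the click law.

*Click deletion.* Let $\nu_k$ be the product click law that uses $\beta$ at positions $1,\dots,k$ and $\alpha$ at the others. On seeing the click vector $c$, delete click $k$ with probability $c_kq_k\nu_{k-1}(c)/\nu_0(c)$. For each $c$ with $c_k=1$, this action moves mass $q_k\nu_{k-1}(c)$ to the vector with that click removed. It thus changes the law by $\nu_k-\nu_{k-1}$. Summing over $k$, the reported clicks have law $\nu_K$. ∎

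## Appendix E Proof of Theorem 3

On $\mathcal E$, we have $\alpha\in\Theta_t$ for all $t$. Fix a round with $n_t(\pi_t)\ge1$ and a prefix length $k$. Let $A$ and $O$ be the sets of the first $k$ items of $R^*(\beta_t)$ and $R^*(\alpha)$, respectively. Put $m=|A\setminus O|$.

If $m\le s$, then $\rho_k(R_t)=0$. Otherwise $m\ge s+1\ge d$. List $A\setminus O$ as $y_1,\dots,y_m$ in increasing order of $\alpha$, and $O\setminus A$ as $z_1,\dots,z_m$ in decreasing order of $\alpha$. The differences $\alpha(z_i)-\alpha(y_i)$ are nonnegative and nonincreasing. Swapping the first $s$ pairs shows that
$$\rho_k(R_t)\le Kg,\qquad\text{where }g=\alpha(z_d)-\alpha(y_d).$$

Put $\tau=\beta_t(R_t(k))$, so that $\beta_t(y_i)\ge\tau\ge\beta_t(z_i)$ for all $i$. There are two cases.

- If $\tau\ge\alpha(y_d)+g/2$, then $\beta_t-\alpha\ge g/2$ on $y_1,\dots,y_d$. These items form a probe contained in $R^*(\beta_t)$.
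- Otherwise $\tau<\alpha(z_d)-g/2$, so $\alpha-\beta_t\ge g/2$ on $z_1,\dots,z_d$. These items form a probe contained in $R^*(\alpha)$.

In either case the probe $\pi$ was eligible in step 2, so $n_t(\pi)\ge n_t(\pi_t)$. Both $\mathcal N_\pi(\alpha)$ and $\mathcal N_\pi(\beta_t)$ are within $w_t(\pi)$ of $\hat P_t(\pi)$. Lemma 2(b) or 2(c) therefore gives $(\kappa g/4)^d\le2w_t(\pi_t)$. The weights in $\ell_s$ sum to at most one, so
$$\ell_s(R_t)\le\frac{8K}{\kappa}\Big(\frac B{n_t(\pi_t)}\Big)^{1/(2d)}.$$

Suppose probe $\pi$ is selected $T_\pi$ times. Its counts at those times are strictly increasing. Put $H=M^{1/(2d)}T^{1-1/(2d)}$. By concavity,
$$\sum_{t:\,n_t(\pi_t)\ge1}n_t(\pi_t)^{-1/(2d)}\le\sum_\pi2T_\pi^{1-1/(2d)}\le2H.$$
At most $\min\{M,T\}\le H$ rounds have $n_t(\pi_t)=0$, and each has loss at most $K$. The failure of $\mathcal E$ contributes at most $K$ in expectation. Adding the three contributions and using $M^{1/(2d)}\le\sqrt{KL}$ proves the bound. ∎

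## Appendix F Proof of Theorem 4

Both rate lower bounds use the same family of attacks. Fix numbers $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_r\ge0$, and put $\lambda_j=0$ for $j>r$. Define
$$h(m)=\sum_{j=0}^m(-1)^j\binom mj\lambda_j,\qquad\text{so that }|h(m)|\le2^m.$$

**Lemma 3.** *Let $W\subseteq[K]$ and $0<p\le1/K$. There is a random set $J\subseteq W$ with $|J|\le r$ such that $\Pr(J\supseteq I)=\lambda_{|I|}p^{|I|}$ for all $I\subseteq W$.*

*Proof.* For $|I|=j$, set
$$\Pr(J=I)=\sum_{i=0}^{|W|-j}(-1)^i\binom{|W|-j}i\lambda_{j+i}\,p^{j+i}.$$
The terms alternate in sign, and their magnitudes are nonincreasing because $Kp\le1$. The sum is therefore nonnegative. It is zero when $j>r$. Möbius inversion gives the stated containment probabilities, and the case $I=\emptyset$ shows that the total mass is one. ∎

Let $0<\varepsilon\le1/(12K)$. Suppose the submitted list has attractiveness $\frac12+\sigma_k\varepsilon$ at positions $k\in W$, where $\sigma_k=\pm1$, and $\frac12$ elsewhere. The *$\lambda$-attack* draws a fresh $J$ from Lemma 3 with $p=\varepsilon/(\varepsilon+\frac12)$. At each $k\in J$, it displays an item of attractiveness $(1-\sigma_k)/2$.

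Let $P_0$ be the click law when every item has attractiveness $\frac12$. This is the case $W=\emptyset$. Put $\psi_k(1)=2$ and $\psi_k(0)=-\chi_k/(1-\chi_k/2)$.

**Lemma 4.** *The click law $P$ under the $\lambda$-attack satisfies*
$$\frac{P(c)}{P_0(c)}=\sum_{S\subseteq W}h(|S|)\,\varepsilon^{|S|}\prod_{k\in S}\sigma_k\psi_k(c_k).\tag{4}$$
*If two such laws $P,Q$ have the same terms for all $|S|<d$, then $\mathrm{KL}(P\|Q)\le18(4K\varepsilon)^{2d}$.*

*Proof.* At position $k$, the likelihood ratio of attractiveness $x$ to attractiveness $\frac12$ is $1+(x-\frac12)\psi_k(c_k)$. For $k\in W$, the displayed item has $x-\frac12=\sigma_k\varepsilon(1-\mathbf 1\{k\in J\}/p)$. By Lemma 3,
$$\mathbb E\prod_{k\in S}\big(1-\mathbf 1\{k\in J\}/p\big)=h(|S|).$$
Expanding the product of the likelihood ratios and averaging over $J$ proves (4).

Put $z=4K\varepsilon\le1/3$. Since $|\psi_k|\le2$, the terms with $|S|=m$ have total magnitude at most $z^m$. Hence $Q\ge P_0/2$ and $|P-Q|\le3z^dP_0$ pointwise. It follows that
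$$\mathrm{KL}(P\|Q)\le\sum_c\frac{(P(c)-Q(c))^2}{Q(c)}\le18z^{2d}.\qquad∎$$

*Proof of Theorem 4.* Put $d=r+1$. If $s<r$, take $\varepsilon=1/(12K)$. Otherwise take
$$\varepsilon=\min\Big\{\frac1{12K},\ \frac{\sqrt L\,T^{-1/(2d)}}{48K^2}\Big\}.$$
Draw a uniformly random set $G$ of $s+1$ items, and let $\alpha=\frac12+\varepsilon\mathbf 1_G$. Use the $\lambda$-attack with $\lambda_0=\dots=\lambda_r=1$, where $W$ is the set of positions holding items of $G$. All signs are positive, so this is a decoy attack.

Here $h(m)=0$ for $1\le m\le r$. By Lemma 4, a list with at most $r$ items of $G$ has click law exactly $P_0$. Any other list has a click law $P$ with $\mathrm{KL}(P_0\|P)\le18(4K\varepsilon)^{2d}$.

Let $\mathbb P_G$ be the law of the ranker's history under this attack. Let $\mathbb P_0$ be its law when all clicks are drawn from $P_0$. If $s<r$, these laws coincide. Otherwise, a fixed list contains at least $d$ items of $G$ with probability at most $\binom Kd(K/L)^d\le(K^2/L)^d$. The chain rule for divergence gives
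$$\mathbb E_G\,\mathrm{KL}(\mathbb P_0\|\mathbb P_G)\le18T\Big(\frac{16K^4\varepsilon^2}L\Big)^d\le\frac18.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_G$ is at most $1/4$ on average over $G$.

Under $\mathbb P_0$, the list $R_t$ is independent of $G$, so it meets $G$ with probability at most $K^2/L\le1/4$. Under attack, it therefore misses $G$ with probability at least $1/2$. A list that misses $G$ has $\rho_K\ge\varepsilon$, and hence $\ell_s\ge\kappa\varepsilon$. So some $G$ gives $\mathrm{Reg}_s(T)\ge\kappa\varepsilon T/2$, which implies both bounds. ∎

## Appendix G Proof of Theorem 5

*Part 1.* Fix $2K$ disjoint groups of $K$ items. Choose one group $G$ uniformly at random, and let $\alpha=\mathbf 1_G$. For a submitted list, let $n_H$ be the number of its items in group $H$. Since $2r\ge K$, at most one group has $n_H>r$.

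If there is such a group $H$, display attractiveness $1$ at its first $n_H-r$ positions and $0$ at all other positions of the list. If there is none, display attractiveness $0$ everywhere. The number of replacements needed is:

- $n_G\le r$, if no group exceeds $r$;
- $r$, if $H=G$;
- $n_G+n_H-r\le K-r\le r$, if $H\ne G$.

So the attack has width $r$, and the clicks do not depend on $G$. Each list meets at most $K$ groups, so it misses $G$ with probability at least $1/2$. In that case $\ell_s\ge\kappa(K-s)\ge\kappa$. Averaging over $G$ proves the bound.

*Part 2.* Put $d=2r+1$ and $\varepsilon=T^{-1/(2d)}/(48K)$. Give each item a sign $\sigma(a)=\pm1$, using each sign at least $K$ times. Consider the two instances $\alpha^\pm=\frac12\pm\varepsilon\sigma$. In both, use the $\lambda$-attack with $W=[K]$ and
$$\lambda_j=2^j\binom rj\Big/\binom{2r}j\qquad(0\le j\le r).$$
These coefficients come from the diagonal Padé approximant of $e^{2x}$. They are admissible because $\lambda_{j+1}/\lambda_j=2(r-j)/(2r-j)\le1$.

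Let $U$ be a uniformly random $r$-subset of $[2r]$. For $m\le2r$, expanding the product shows that
$$h(m)=\mathbb E\prod_{i=1}^m\big(1-2\cdot\mathbf 1\{i\in U\}\big).$$
Replacing $U$ by its complement preserves its law and multiplies the product by $(-1)^m$. Thus $h(m)=0$ for every odd $m<d$.

Passing from $\alpha^+$ to $\alpha^-$ negates every sign in (4). The even terms are unchanged, and the odd terms with $|S|<d$ vanish. By Lemma 4 and the chain rule, the laws $\mathbb P_\pm$ of the ranker's history satisfy
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le18T(4K\varepsilon)^{2d}\le1/8.$$
Their total variation distance is therefore at most $1/4$.

Let $E_t$ be the event that $R_t$ contains at least $s+1$ items of negative sign. On $E_t$, the loss under $\alpha^+$ is at least $2\kappa\varepsilon$. On its complement, $R_t$ contains at least $K-s\ge s+1$ items of positive sign, so the loss under $\alpha^-$ is at least $2\kappa\varepsilon$. Since $\mathbb P_+(E_t)+\mathbb P_-(E_t^c)\ge3/4$ for every $t$, one of the two instances has
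$$\mathrm{Reg}_s(T)\ge\frac34\kappa\varepsilon T=\frac{\kappa}{64K}\,T^{1-1/(4r+2)}.\qquad∎$$
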